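# The removal of continuous weights from Clarke subdifferentials in separable Banach spaces and applications to quasi-hemivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the weight in a quasi-hemivariational inequality makes it more general than a hemivariational inequality with a nonlinear term. For $h$ continuous and $J$ locally Lipschitz on a separable Banach space $X$, we prove that $h\,\partial J=\partial\widetilde J+\Gamma$, where $\widetilde J$ is locally Lipschitz and $\Gamma$ is single-valued and norm-to-weak\* continuous. The operator $\Gamma$ can always be chosen norm continuous if and only if $X^*$ is separable. If $h\ge0$, $J$ is convex and both are bounded on bounded sets, then $\widetilde J$ can be chosen convex. A uniformly continuous version on bounded sets, for Lipschitz convex $J$, characterizes superreflexivity. Consequently, a quasi-hemivariational inequality with a continuous weight on a separable space is a hemivariational inequality with the same equilibrium bifunction. In general, the new superpotential is defined on a larger space.

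*Keywords:* Quasi-hemivariational inequality, equilibrium problem, Clarke subdifferential, smooth approximation, superreflexivity.

*MSC:* 47J20, 49J52, 49J53, 46B20

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Banach space $E$. Let $i$ be a continuous linear injection of $E$ into $L^p=L^p(\Omega;\mathbb R^n)$, where $1<p<+\infty$ and $\Omega\subset\mathbb R^N$ is a bounded domain. The data $A:C\rightrightarrows E^*$, $F:C\to E^*$, a locally Lipschitz *superpotential* $J:L^p\to\mathbb R$ and a *weight* $h:C\to[0,+\infty[$ define the *quasi-hemivariational inequality*

$$\text{find } u\in C,\ z\in A(u)\text{ with }\ \langle z-Fu,v-u\rangle+h(u)J^0(iu;iv-iu)\ge0\quad\forall v\in C.\tag{QHVI}$$

For $h\equiv1$ this is a *hemivariational inequality*. If moreover $J$ is convex, it is a *mixed variational inequality*.

Nonconstant weights go back to Naniewicz and Panagiotopoulos (1995, Section 4.5). The weighted problems have been studied as a wider class by Costea and Rădulescu (2012) and Wangkeeree and Preechasilp (2013). Alleche et al. (2015) apply the Tikhonov method to them through the equilibrium bifunction

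$$\Phi(u,v)=\sup_{z\in A(u)}\langle z-Fu,v-u\rangle+h(u)J^0(iu;iv-iu).\tag{1}$$

Is this class really wider? Since (QHVI) already contains a single-valued term, the question is whether one can write

$$h(x)\,\partial J(x)=\partial\widetilde J(x)+\Gamma(x)\quad\text{for all }x,\tag{R}$$

with $\widetilde J$ locally Lipschitz and $\Gamma$ single-valued and continuous. We have not found this question in the literature. If $h$ is of class $C^1$, one can take $\widetilde J=hJ$ and $\Gamma=-Jh'$. This formula is unavailable for nonsmooth $h$, and it does not preserve convexity even for smooth $h$.

The integration and representation theorems of Rockafellar (1966), Borwein et al. (2001) and Daniilidis et al. (2003) concern operators that are exactly subdifferentials, which $h\,\partial J$ usually is not. The closest results we know belong to geometric measure theory. Bourgain and Brezis (2003) found continuous solutions of the divergence equation, and De Pauw et al. (2009) represented charges in Euclidean space as $\omega+d\zeta$ with continuous forms $\omega$ and $\zeta$. The almost everywhere version of (R) in finite dimensions is a statement of this kind, and we do not claim it as new. Those results address neither infinite-dimensional spaces nor the convexity of the potential.

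In this paper, we prove (R) at every point of a separable Banach space $X$, for continuous $h$, with $\Gamma$ norm-to-weak\* continuous. We show that norm continuity of $\Gamma$ can always be achieved exactly when $X^*$ is separable. Thus it can be achieved in $L^p$, but not always in $L^1$. A second construction preserves the convexity of $J$ when $h\ge0$ and the data are bounded on bounded sets, and its uniform version characterizes superreflexivity. We then give examples on the role of the hypotheses and apply the results to (QHVI).

## 2. Notations and preliminary results

In Sections 2 and 3, $X\neq\{0\}$ is a separable real Banach space. We write $B(x,r)$ for an open ball, $\operatorname{Lip}f$ for the Lipschitz constant of $f$, and $t_+=\max(t,0)$. For $f$ Lipschitz near $x$, the Clarke derivative and subdifferential are

$$f^0(x;v)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}t,\qquad\partial f(x)=\{\xi\in X^*\mid\xi\le f^0(x;\cdot)\}.$$

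We put

$$|f|_x=\sup\{\|\xi\|\mid\xi\in\partial f(x)\},$$

and we write $f\sim_xg$ when $|f-g|_x=0$. Elements of $X^*$ are regarded as functions on $X$, so that $|\xi|_x=\|\xi\|$.

**Proposition 2.1.** *The following hold for locally Lipschitz functions.*

1. *$|\cdot|_x$ is a seminorm, $|f|_x\le\operatorname{Lip}f$, and $f\sim_xg$ implies $\partial f(x)=\partial g(x)$.*
2. *If $|f|_x\le L$ at every point of an open convex set, then $f$ is $L$-Lipschitz on that set.*
3. *If $\mu\in C^1(\mathbb R^q)$ and $f=(f_1,\dots,f_q)$, then $\mu\circ f\sim_x\sum_m\partial_m\mu(f(x))\,f_m$.*

*Proof.* The first statement follows from $\partial(cf)=c\,\partial f$ and $\partial(f+g)\subset\partial f+\partial g$, and the second from Lebourg's mean value theorem (Clarke, 1990, Section 2.3). For the third, note that $\mu-\mu'(f(x))$ has arbitrarily small Lipschitz constant on small balls around $f(x)$. $\square$

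From now on, **$\tau$ denotes the norm topology of $X^*$ if $X^*$ is separable, and the weak\* topology otherwise.** We call a locally Lipschitz function $s$ *smooth* if there is a $\tau$-continuous map $s':X\to X^*$ with $s\sim_xs'(x)$ for all $x$. When $X^*$ is separable, this means that $s$ is of class $C^1$.

The next two propositions collect known facts. For the renorming theorems used in this paper, see Deville et al. (1993, Chapters II and IV).

**Proposition 2.2.** *There is a constant $\kappa\ge1$, depending only on $X$, such that the following hold for every $L$-Lipschitz $f:X\to\mathbb R$ and every $\eta>0$.*

1. *There is a smooth $\kappa L$-Lipschitz function $s$ with $|s-f|\le\eta$ on $X$.*
2. *If $f$ is convex, then $s$ can be chosen convex and $L$-Lipschitz.*
3. *If $f$ is convex and $X$ is superreflexive, then in addition $s'$ can be chosen uniformly continuous.*

*Proof.* Suppose first that $X^*$ is separable. Statement 1 is proved in Hájek and Johanis (2010); see also Jiménez-Sevilla and Sánchez-González (2011, Section 1).

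For convex $f$, choose an equivalent norm $|||\cdot|||$ whose dual norm is locally uniformly convex. The function
$$s(x)=\inf_y\Big(f(x-y)+\frac\lambda2|||y|||^2\Big)$$
is convex and $L$-Lipschitz, and it tends uniformly to $f$ as $\lambda\to+\infty$. Its conjugate is $s^*=f^*+|||\cdot|||_*^2/(2\lambda)$. For $\xi\in\partial s(x)$ and $\zeta\in\partial s(y)$, the subgradient inequalities for $s^*$, evaluated at $(\xi+\zeta)/2$, give
$$2|||\xi|||_*^2+2|||\zeta|||_*^2-|||\xi+\zeta|||_*^2\le2\lambda\langle\xi-\zeta,x-y\rangle\le4\lambda L\|x-y\|.$$
Hence $\partial s$ is single-valued and norm continuous. If $X$ is superreflexive, the dual norm can be taken uniformly convex, and statement 3 follows.

If $X^*$ is not separable, we use infinite convolution (see Fabian et al., 1983). Let $(e_m)$ be dense in the unit sphere. Let $t_m$ be independent random variables with $C^1$ densities and $|t_m|\le2^{-m}\eta/(L+1)$. Put $s(x)=\mathbb E f(x+\sum_mt_me_m)$. This function is $L$-Lipschitz, is within $\eta$ of $f$, and is convex if $f$ is. Differentiating the density of $t_m$ shows that $s$ has a continuous derivative in the direction $e_m$. All elements of $\partial s(x)$ therefore agree on the vectors $e_m$. Thus $\partial s$ is single-valued and, being bounded, weak\* continuous. $\square$

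**Proposition 2.3.** *Every open cover of $X$ admits a locally finite partition of unity $(\varphi_\alpha)_{\alpha\ge1}$ by smooth Lipschitz functions, each of which vanishes outside some member of the cover.*

*Proof.* Cover $X$ by countably many balls $B(x_\alpha,\delta_\alpha)$ such that each $B(x_\alpha,4\delta_\alpha)$ lies in a member of the cover. Compose a smooth Lipschitz approximation of $\|\cdot-x_\alpha\|$ with a cut-off function. This gives a smooth Lipschitz $b_\alpha:X\to[0,1]$, equal to $1$ on the small ball and to $0$ outside the large one. Take $\varphi_\alpha=b_\alpha\prod_{\beta<\alpha}(1-b_\beta)$. $\square$

Recall also that a convex function which is bounded on bounded sets agrees on any given ball with a Lipschitz convex function, namely the supremum of its supporting affine functions at the points of that ball.

Finally, we fix the convex $C^1$ function
$$\sigma(t)=0\ \ (t\le-1),\qquad\sigma(t)=(t+1)^2/4\ \ (|t|\le1),\qquad\sigma(t)=t\ \ (t\ge1).$$

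## 3. The removal of the weight

### 3.1. Main results

We first treat a superpotential that depends on the state in a more general way than through a scalar factor. The proof uses successive corrections with smooth partitions of unity, a technique we take from the $C^1$ extension theorems of Azagra et al. (2010) and Jiménez-Sevilla and Sánchez-González (2011).

**Theorem 3.1.** *Let $(\Psi_w)_{w\in X}$ be a family of locally Lipschitz functions on $X$ such that*

$$\lim_{w\to u}|\Psi_w-\Psi_u|_w=0\quad\forall u\in X.\tag{L}$$

*Then there are a locally Lipschitz $\widetilde J:X\to\mathbb R$ and a $\tau$-continuous $\Gamma:X\to X^*$ such that, for every $x\in X$,*

$$\Psi_x\sim_x\widetilde J+\Gamma(x)\qquad\text{and}\qquad\|\Gamma(x)\|\le\kappa\Big(5+\sup_{\|w-x\|\le1}|\Psi_w|_w\Big).$$

*In particular, for every continuous $h:X\to\mathbb R$ and every locally Lipschitz $J:X\to\mathbb R$, the identity (R) holds with $\Gamma$ $\tau$-continuous.*

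*Proof.* For $k\ge1$ and $u\in X$, choose an open ball $V_k(u)$ centered at $u$, of radius at most $1/2$, on which $\Psi_u$ is Lipschitz and
$$|\Psi_w-\Psi_u|_w\le2^{-k}\quad\forall w\in V_k(u).\tag{2}$$
Let $(\varphi_{k,\alpha})_\alpha$ be given by Proposition 2.3, with $\varphi_{k,\alpha}$ vanishing outside $V_{k,\alpha}=V_k(u_{k,\alpha})$. Put $f_{k,\alpha}=\Psi_{u_{k,\alpha}}$. By (2) and Proposition 2.1, the function $f_{k+1,\beta}-f_{k,\alpha}$ is $2^{1-k}$-Lipschitz on the convex set $V_{k,\alpha}\cap V_{k+1,\beta}$.

For each $k\ge0$ we define a countable family of pairs $(\psi,g)$.

- For $k=0$, take $\psi=\varphi_{1,\alpha}$ and let $g$ extend $f_{1,\alpha}$ from $V_{1,\alpha}$ to $X$ with the same Lipschitz constant.
- For $k\ge1$, take $\psi=\varphi_{k,\alpha}\varphi_{k+1,\beta}$ and let $g$ be a $2^{1-k}$-Lipschitz function on $X$ that equals $f_{k+1,\beta}-f_{k,\alpha}$ on $V_{k,\alpha}\cap V_{k+1,\beta}$.

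Fix $k$ and enumerate its pairs as $(\psi_m,g_m)_{m\ge1}$. The $\psi_m$ form a locally finite partition of unity by smooth Lipschitz functions. Choose smooth $s_m$ with
$$\operatorname{Lip}s_m\le\kappa\operatorname{Lip}g_m,\qquad(1+\operatorname{Lip}\psi_m)\sup_X|g_m-s_m|\le2^{-k-m},$$
and put
$$P_k=\sum_m\psi_m\,(g_m-s_m),\qquad\Gamma_k=\sum_m\big(\psi_m\,s_m'-(g_m-s_m)\,\psi_m'\big).$$
These sums are locally finite, so $P_k$ is locally Lipschitz and $\Gamma_k$ is $\tau$-continuous. Statement 3 of Proposition 2.1, applied to products, yields
$$P_k+\Gamma_k(x)\sim_x\sum_m\psi_m(x)\,g_m.\tag{3}$$

For $k\ge1$ we have $|P_k|\le2^{-k}$ and $\|\Gamma_k\|\le(2\kappa+1)2^{-k}$ on $X$. Then (3) and Proposition 2.1 give $\operatorname{Lip}P_k\le(2\kappa+3)2^{-k}$. Therefore
$$\widetilde J=\sum_{k\ge0}P_k\qquad\text{and}\qquad\Gamma=\sum_{k\ge0}\Gamma_k$$
are respectively locally Lipschitz and $\tau$-continuous.

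Fix $x$ and put $H_k=\sum_\alpha\varphi_{k,\alpha}(x)f_{k,\alpha}$. Near $x$, the right side of (3) equals $H_1$ if $k=0$, and $H_{k+1}-H_k$ if $k\ge1$. Hence
$$\sum_{k<q}\big(P_k+\Gamma_k(x)\big)\sim_xH_q.$$
By (2), $|H_q-\Psi_x|_x\le2^{-q}$. It follows that
$$|\widetilde J+\Gamma(x)-\Psi_x|_x\le2^{-q}+(4\kappa+4)\sum_{k\ge q}2^{-k},$$
and the right side tends to $0$ as $q\to+\infty$.

To estimate $\Gamma(x)$, let $\Lambda$ be the supremum in the statement. If $x\in V_{1,\alpha}$, then $f_{1,\alpha}$ is $(\Lambda+\frac12)$-Lipschitz on $V_{1,\alpha}$ by (2). Thus
$$\|\Gamma(x)\|\le\kappa(\Lambda+\tfrac12)+1+(2\kappa+1)\le\kappa(\Lambda+5).$$

For the last assertion, take $\Psi_w=h(w)J$. Then $|\Psi_w-\Psi_u|_w=|h(w)-h(u)|\,|J|_w$, and $w\mapsto|J|_w$ is locally bounded. $\square$

**Remark 1.** If $\Gamma$ is norm continuous, the family $\Psi_w=\widetilde J+\Gamma(w)$ satisfies (L). So, when $X^*$ is separable, the mappings $w\mapsto\partial\Psi_w(w)$ with (L) are exactly the continuous perturbations of Clarke subdifferentials.

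Partitions of unity do not preserve convexity. For convex $J$ we replace them by a smooth maximum, defined implicitly as in the construction of smooth norms on $c_0$ (Deville et al., 1993, Chapter V). This gives an analogue of Urysohn's lemma.

**Lemma 3.2.** *Let $J:X\to\mathbb R$ be convex and $1$-Lipschitz, and let $Z,W\subset X$ be disjoint closed sets. Then there are a convex $2$-Lipschitz function $f$, a continuous $\rho:X\to[0,1]$ and a $\tau$-continuous $\Gamma:X\to X^*$ such that*
$$\rho=0\text{ on }Z,\qquad\rho=1\text{ on }W,\qquad f+\Gamma(x)\sim_x\rho(x)J\quad\forall x\in X.$$
*In particular, $\|\Gamma\|\le3$ on $X$.*

*Proof.* Cover $X$ by balls $B(x_m,\delta_m)$, $m\ge1$, with $\delta_m\le1$, such that no $B(x_m,7\delta_m)$ meets both $Z$ and $W$. Put $\eta_m=2^{-m}\delta_m$.

If $B(x_m,7\delta_m)$ meets $W$, let $c_m=1$ and $S_m=J$. Otherwise, let $c_m=0$ and let $S_m$ be smooth, convex and $1$-Lipschitz with $|S_m-J|\le\eta_m$. Choose also a smooth convex $1$-Lipschitz function $d_m$ within $\delta_m$ of $\|\cdot-x_m\|$, and set
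$$u_m=S_m-J+2^{-m}(5\delta_m-d_m).$$
Then
$$u_m\ge2\eta_m\text{ on }B(x_m,\delta_m),\qquad u_m\le0\text{ outside }B(x_m,7\delta_m),\qquad u_m\le7\cdot2^{-m}\text{ on }X.\tag{4}$$

Consider
$$H(x,t)=\sum_m\eta_m^{-2}\,(u_m(x)-t)_+^2\in[0,+\infty].$$
By (4), the function $H(x,\cdot)$ is finite and continuous on $]0,+\infty[$ and vanishes for large $t$. On that interval it is strictly decreasing as long as it is positive. If $x\in B(x_m,\delta_m)$, then $H(x,\eta_m)\ge1$. Hence there is a unique $M(x)>0$ with $H(x,M(x))=1$, and $M\ge\eta_m$ on $B(x_m,\delta_m)$. Moreover, for every real $t$, we have $H(x,t)\le1$ if and only if $t\ge M(x)$.

On each ball of the cover, (4) now shows that $u_l\le M$ for all $l$ beyond some index $q$. On that ball $M=\mu(u_1,\dots,u_q)$, where $\mu:\mathbb R^q\to\mathbb R$ is defined by
$$\sum_{l\le q}\eta_l^{-2}\,(s_l-\mu(s))_+^2=1.$$
The implicit function theorem shows that $\mu$ is of class $C^1$. By Proposition 2.1,
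$$M\sim_x\sum_mp_m(x)\,u_m,\qquad p_m=\frac{\eta_m^{-2}(u_m-M)_+}{\sum_l\eta_l^{-2}(u_l-M)_+}.\tag{5}$$
The $p_m$ form a continuous, locally finite partition of unity. Since $M>0$, each $p_m$ vanishes outside $B(x_m,7\delta_m)$.

Put $Q=\sum_l2^{-l}(d_l-d_l(0))$ and $f=J+Q+M$. Each function
$$v_m:=J+Q+u_m=S_m+\sum_{l\ne m}2^{-l}(d_l-d_l(0))+\text{constant}$$
is convex and $2$-Lipschitz, and $w_m=v_m-c_mJ$ is smooth. We have
$$f(x)\le t\iff\sum_m\eta_m^{-2}\,(v_m(x)-t)_+^2\le1.$$
So the epigraph of $f$ is convex. If it contains $(x,t)$, it also contains $(y,t+2\|y-x\|)$ for every $y$. Thus $f$ is convex and $2$-Lipschitz.

Finally, (5) gives $f\sim_x\sum_mp_m(x)v_m$. The required relation therefore holds with
$$\rho=\sum_mc_mp_m,\qquad\Gamma=-\sum_mp_mw_m'.$$
If $p_m(x)>0$, then $c_m=1$ when $x\in W$ and $c_m=0$ when $x\in Z$. This gives the stated values of $\rho$. $\square$

**Theorem 3.3.** *Let $h:X\to[0,+\infty[$ be continuous and $J:X\to\mathbb R$ convex, and suppose that both are bounded on bounded sets. Then (R) holds with $\Gamma$ $\tau$-continuous and with $\widetilde J$ convex and bounded on bounded sets. If $h$ is bounded and $J$ is Lipschitz, one can obtain $\operatorname{Lip}\widetilde J\le2\,(\sup h)\operatorname{Lip}J$.*

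*Proof.* We prove the stronger relation $\widetilde J+\Gamma(x)\sim_xh(x)J$.

*Step 1: $h$ bounded and $J$ Lipschitz.* By scaling, assume $h\le1$ and $\operatorname{Lip}J\le1$. We iterate as in the proof of Tietze's theorem. Put $a_k=(2/3)^k$ and $r_0=h$. Given a continuous $r_k$ with $0\le r_k\le a_k$, apply Lemma 3.2 to
$$Z=\{r_k\le a_k/3\},\qquad W=\{r_k\ge2a_k/3\},$$
obtaining $f_k$, $\rho_k$ and $\Gamma_k$. Then $r_{k+1}=r_k-\frac{a_k}3\rho_k$ satisfies $0\le r_{k+1}\le a_{k+1}$. Hence $h=\sum_k\frac{a_k}3\rho_k$, where $\sum_k\frac{a_k}3=1$. Set
$$\widetilde J=\sum_k\frac{a_k}3\big(f_k-f_k(0)\big),\qquad\Gamma=\sum_k\frac{a_k}3\Gamma_k.$$
The function $\widetilde J$ is convex and $2$-Lipschitz. The tails of the first series tend to $0$ in Lipschitz constant, and those of the second tend to $0$ uniformly. So $\Gamma$ is $\tau$-continuous, and the relations $\sim_x$ can be summed.

*Step 2: the general case.* We glue as Hartman (1959) did for differences of convex functions. For $k\ge0$, put
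$$h_k(x)=\big(1-\big|\|x\|-k\big|\big)_+\,h(x),$$
so that $h=\sum_kh_k$. Apply Step 1 to $h_k$ and to a Lipschitz convex function equal to $J$ on $B(0,k+2)$. We obtain a Lipschitz convex $f_k$ and a $\tau$-continuous $\Gamma_k$ with $f_k+\Gamma_k(x)\sim_xh_k(x)J$ for all $x$.

Let $d$ be smooth, convex, Lipschitz and within $1/2$ of the norm. Since $f_k$ is Lipschitz, for $\lambda_k>0$ large the convex function $g_k=f_k+\lambda_k(d-k+3)$ satisfies
$$g_k(x)\le-1\ \text{ if }\|x\|\le k-4,\qquad g_k(x)\ge1\ \text{ if }\|x\|\ge k-2.$$
In particular, $\sigma'(g_k(x))=1$ whenever $h_k(x)\ne0$. Proposition 2.1 gives
$$\sigma\circ g_k+\sigma'(g_k(x))\big(\Gamma_k(x)-\lambda_kd'(x)\big)\sim_xh_k(x)J.$$
The function $\sigma\circ g_k$ is convex and Lipschitz. Both $\sigma\circ g_k$ and $\sigma'\circ g_k$ vanish for $\|x\|\le k-4$, so only finitely many terms are nonzero on any bounded set. Summing over $k$ completes the proof. $\square$

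**Theorem 3.4.** *Suppose that $X$ is superreflexive. Let $K\subset X$ be bounded, let $h:K\to[0,+\infty[$ be bounded and uniformly continuous, and let $J:X\to\mathbb R$ be convex and Lipschitz. Then (R) holds at every point of $K$, with $\widetilde J$ convex and Lipschitz and with $\Gamma:X\to X^*$ uniformly continuous in norm.*

*Proof.* Assume $h\le1$ and $\operatorname{Lip}J\le1$. It suffices to prove Lemma 3.2, with $\rho$ and $\Gamma$ uniformly continuous, for sets $Z,W\subset K$ at positive distance from each other. Indeed, Step 1 above can then be carried out on $K$. Each $r_k$ is uniformly continuous, so the two sets it defines are at positive distance, and the series for $\Gamma$ converges uniformly.

We first find convex Lipschitz functions $P,Q$ with uniformly continuous derivatives such that
$$P-Q\le-2\text{ on }Z,\qquad P-Q\ge2\text{ on }W.$$
Constants suffice if $Z$ or $W$ is empty. Otherwise, take an equivalent uniformly convex norm and, following Cepedello Boiso (1998), put
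$$\Delta(x)=2|||x|||^2-\sup_{z\in Z}\big(|||x+z|||^2-2|||z|||^2\big).$$
This is a difference of two convex functions that are bounded on bounded sets. It vanishes on $Z$, and uniform convexity gives $\Delta\ge c>0$ on $W$. On $K$, the function $6\Delta/c-3$ is a difference of two Lipschitz convex functions on $X$. Approximating each within $1/2$ by Proposition 2.2 gives $P$ and $Q$.

Choose $\epsilon>0$ such that $\epsilon P$ and $\epsilon Q$ are $1$-Lipschitz. Choose a convex $1$-Lipschitz $S$ with uniformly continuous derivative and $|S-J|\le\epsilon$. The function $\mu(s,t)=t+\epsilon\sigma((s-t)/\epsilon)$ is convex, and its partial derivatives are nonnegative with sum $1$. Hence
$$f=\mu(J+\epsilon P,\ S+\epsilon Q)$$
is convex and $2$-Lipschitz. We have $f+\Gamma(x)\sim_x\rho(x)J$, where
$$\rho=\sigma'\Big(\frac{J-S}\epsilon+P-Q\Big),\qquad\Gamma=-\epsilon\rho P'-(1-\rho)(S'+\epsilon Q').$$
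Both maps are uniformly continuous, and $\rho$ equals $0$ on $Z$ and $1$ on $W$. $\square$

A single pair $(h,J)$ shows that the assumptions on the space are necessary. We use two classical facts on *bump functions*, that is, nonzero functions with bounded support (Deville et al., 1993, Chapters II and V):

- a separable Banach space with a $C^1$ bump function has separable dual;
- a Banach space with a bump function whose derivative is uniformly continuous is superreflexive.

**Theorem 3.5.** *Let $\ell\in X^*\setminus\{0\}$, $J=\|\cdot\|$ and $h=\min(1,|\ell|^{1/2})$. Suppose that (R) holds on a neighborhood of $0$, with $\widetilde J$ locally Lipschitz.*

1. *If $\Gamma$ is norm continuous there, then $X^*$ is separable.*
2. *If $\Gamma$ is uniformly continuous in norm there, then $X$ is superreflexive.*

*Proof.* We may assume $\dim X>1$. Choose $r>0$ such that the hypotheses hold on $B(0,2r)$ and $\widetilde J$ is $L$-Lipschitz there. By (R), $\Gamma$ is bounded on this ball. Let $Y=\ker\ell$ and $D=Y\cap B(0,r)$, and choose $e$ with $\ell(e)=1$. For $0\le s\le\min(1,r/\|e\|)$, define
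$$g_s(y)=\sqrt s\,\|y+se\|-\widetilde J(y+se),\qquad y\in D.$$

Let $y,y'\in D$ and $x_t=se+y+t(y'-y)$ for $t\in[0,1]$, so that $h(x_t)=\sqrt s$. For almost every $t$, the derivative of $t\mapsto\widetilde J(x_t)$ exists and belongs to $\langle\partial\widetilde J(x_t),y'-y\rangle$. By convexity, for almost every $t$ the set $\langle\partial J(x_t),y'-y\rangle$ consists only of the derivative of $t\mapsto\|x_t\|$. Therefore (R) gives
$$g_s(y')-g_s(y)=\int_0^1\langle\Gamma(x_t),y'-y\rangle\,dt.$$
Thus $g_s$ is of class $C^1$ on $D$, with $g_s'(y)=\Gamma(y+se)|_Y$.

For $s>0$, the $C^1$ function $\gamma=(g_s-g_0)/\sqrt s$ satisfies
$$\big|\gamma(y)-\|y\|\big|\le(s+L\sqrt s)\,\|e\|\quad\forall y\in D.$$
Fix $s$ so small that the right side is at most $r/5$. Let $\chi\in C^\infty(\mathbb R)$ equal $1$ on $]-\infty,r/5]$ and $0$ on $[r/2,+\infty[$. Then $\chi\circ\gamma$ equals $1$ at the origin and vanishes for $\|y\|\ge7r/10$. Extended by zero, it is a $C^1$ bump function on $Y$. In case 2, its derivative is uniformly continuous. Since $Y$ has codimension one in $X$, both conclusions follow. $\square$

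Combining Theorems 3.1, 3.4 and 3.5, we obtain the following.

**Corollary 3.6.** *Let $X$ be a separable Banach space.*

1. *$X^*$ is separable if and only if, for every continuous $h\ge0$ and every locally Lipschitz $J$, (R) holds with $\Gamma$ norm continuous.*
2. *$X$ is superreflexive if and only if, for every bounded uniformly continuous $h\ge0$ and every Lipschitz convex $J$, (R) holds on the unit ball with $\Gamma$ uniformly continuous in norm.*

For instance, on $L^1(\Omega)$ no norm continuous $\Gamma$ removes the weight $h(u)=\min(1,|\int_\Omega u|^{1/2})$ from the friction functional $J(u)=\int_\Omega|u|$.

### 3.2. Examples on the role of the hypotheses

**Example 3.7.** Instead of continuity of $h$, Alleche et al. (2015) assume that $u\mapsto h(u)J^0(iu;iv-iu)$ is upper semicontinuous. This is not enough for (R). On the Euclidean plane, take
$$J=\|\cdot\|,\qquad h(x)=2+\frac{x_1}{\|x\|}\ \ (x\ne0),\qquad h(0)=3.$$
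The function $x\mapsto h(x)J^0(x;v-x)$ is continuous away from $0$. It is at most $3\|v-x\|$, with equality at $0$, so it is upper semicontinuous.

If (R) held with $\Gamma$ continuous, then $h(x)x/\|x\|-\Gamma(x)$ would be the gradient of a $C^1$ function away from $0$. Integrate counterclockwise along the boundary of $\{r\le\|x\|\le2r,\ x_2\ge0\}$. The first field contributes $3r-r=2r$. The integral of $\Gamma$ equals that of $\Gamma-\Gamma(0)$, which is $o(r)$. This is a contradiction for small $r$.

**Example 3.8.** The boundedness assumption on $h$ cannot be omitted from Theorem 3.3. In $\ell^2$, let $J(x)=|x_1|$. The points $x_{k,m}=ke_2+e_m/(2k)$, for $k\ge1$ and $m\ge3$, form a closed discrete set. So there is a continuous $h\ge0$ with $h(x_{k,m})=m$. Under (R), the set $\partial\widetilde J(x_{k,m})$ has diameter $2m$.

A continuous convex $\widetilde J$ is bounded above on some ball $B(0,2r)$. By the midpoint inequality it is bounded above on every ball of radius $r$, hence Lipschitz on every ball of radius $r/2$. This is impossible on $B(ke_2,r/2)$ when $k>1/r$.

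**Example 3.9.** Theorem 3.3 does not extend to all convex families satisfying (L), even for $X=\mathbb R$. Choose continuous $\chi_m:\mathbb R\to[0,1]$ with $\chi_m(2^{-m})=1$, supported in $\{|w-2^{-m}|\le2^{-m-2}\}$. The convex functions
$$\Psi_w(x)=\sum_{m\ge1}\frac{\chi_m(w)}m\,|x-2^{-m}|$$
satisfy (L). At $w=2^{-m}$, the interval $\partial\Psi_w(w)$ has length $2/m$. For a convex function on $\mathbb R$, however, the lengths of the subdifferentials at the points of $[0,1]$ have a finite sum.

## 4. Applications to quasi-hemivariational inequalities

We return to (QHVI) and consider three situations. Each determines a separable space $X$ and a continuous linear injection $j:E\to X$.

**(a)** $h=\widehat h\circ i$ on $C$ for some continuous $\widehat h:L^p\to[0,+\infty[$. Here $X=L^p$ and $j=i$.

**(b)** $E$ is a closed subspace of $W^{1,p}(\Omega;\mathbb R^n)$, $i$ is the inclusion, and $h$ is continuous on $C$. Here $X=L^p(\Omega;\mathbb R^{n+nN})$ and $ju=(u,\nabla u)$.

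**(c)** $E$ is separable and $h$ is continuous on $C$. Here $X=L^p\times E$ and $ju=(iu,u)$.

Situation (a) occurs, with $\widehat h$ bounded, whenever $C$ is weakly compact, $i$ is compact and $h$ is weakly continuous. Indeed, $i$ is then a homeomorphism from $C$, with its weak topology, onto a compact subset of $L^p$, and Tietze's theorem applies.

**Theorem 4.1.** *In each of the situations (a), (b) and (c), there are a locally Lipschitz $\widetilde J:X\to\mathbb R$ and an operator $\widetilde F:C\to E^*$ such that*

$$h(u)J^0(iu;iv)-\langle Fu,v\rangle=\widetilde J^0(ju;jv)-\langle\widetilde Fu,v\rangle\quad\forall u\in C,\ \forall v\in E.\tag{6}$$

*They can be chosen with the following properties.*

1. *$F-\widetilde F$ is locally bounded and norm-to-weak\* continuous. It is norm continuous in (a) and (b), and also in (c) if $E^*$ is separable.*
2. *In (a), if $i$ is compact, then $F-\widetilde F$ maps weakly convergent sequences to norm convergent ones.*
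3. *Suppose that $J$ is convex, and that $J$ and $h$ are bounded on bounded sets (in (a), assume this of $\widehat h$). Then $\widetilde J$ is convex, and the solutions of (QHVI) are the pairs $u\in C$, $z\in A(u)$ satisfying the mixed variational inequality*
$$\langle z-\widetilde Fu,v-u\rangle+\widetilde J(jv)-\widetilde J(ju)\ge0\quad\forall v\in C.$$

*Proof.* In (b) and (c), $j$ is an isomorphic embedding, so $j(C)$ is closed. Thus $h\circ j^{-1}$ has a continuous extension $\widehat h:X\to[0,+\infty[$. We regard $J$ as a function on $X$ that depends only on the first component. Its Clarke derivative at $ju$ in the direction $jv$ is then $J^0(iu;iv)$.

In all three situations, apply Theorem 3.1 to $\widehat h$ and $J$, and put
$$\widetilde F=F-j^*\circ\Gamma\circ j.$$
Taking support functions in (R) gives (6). By (R), $\Gamma$ is locally bounded. Statements 1 and 2 now follow from the definition of $\tau$, since $L^p$ has separable dual.

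For statement 3, we may suppose in (b) and (c) that $\widehat h$ is bounded on bounded sets. To arrange this, replace it by $\min(\widehat h,\beta(\|\cdot\|))$, where $\beta\ge0$ is continuous and $h(u)\le\beta(\|ju\|)$ on $C$. Then use Theorem 3.3 in place of Theorem 3.1.

For convex $\widetilde J$, the Clarke derivative is the directional derivative, and $\widetilde J^0(ju;jv-ju)\le\widetilde J(jv)-\widetilde J(ju)$. So every solution of (QHVI) solves the mixed inequality. For the converse, replace $v$ by $u+t(v-u)$, divide by $t$ and let $t\downarrow0$. $\square$

**Remark 2.** The identity (6) does not involve $A$, and it leaves the bifunction (1) unchanged. Pseudo-monotonicity and sets of coerciveness are therefore preserved. So are the solution sets of all the Tikhonov regularizations, in which $A$ is replaced by $A+\epsilon G$. By statement 1, the function $u\mapsto\langle Fu-\widetilde Fu,v-u\rangle$ is continuous. Hence the semicontinuity condition imposed on $F$ by Alleche et al. (2015) passes to $\widetilde F$.

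**Remark 3.** In (b) and (c), one cannot always take $X=L^p$ and $j=i$. Let $C=E$ be infinite-dimensional and let $i$ be compact. Choose $\ell\in(L^p)^*$ and $v\in E$ with $\ell(iv)=1$. Take $J=|\ell|$ and $h(u)=\min(1,\|u\|_E)$. If (6) held with $j=i$, we would have
$$\widetilde J^0(iu;iv)+\widetilde J^0(iu;-iv)=2h(u)\quad\forall u\in\ker(\ell\circ i).$$
This kernel contains unit vectors $u_k$ with $iu_k\to0$. The left side equals $2$ at each $u_k$ and $0$ at $u=0$, contradicting the upper semicontinuity of $\widetilde J^0$.

Theorem 3.1 also gives a partial converse to the passage from inequalities to equilibrium problems.

**Corollary 4.2.** *Let $X$ be a Banach space with separable dual. Let $\Phi:X\times X\to\mathbb R$ vanish on the diagonal and be convex and continuous in its second variable. Suppose that $\Psi_w=\Phi(w,\cdot)$ satisfies (L), as it does when*
$$|\Phi(w,y)-\Phi(w,y')-\Phi(u,y)+\Phi(u,y')|\le c\,\|w-u\|\,\|y-y'\|$$
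*for some constant $c$ and all $u,w,y,y'$. Then there are a locally Lipschitz $\widetilde J$ and a norm continuous $\Gamma$ such that, for every convex $C\subset X$ and every $x\in C$,*
$$\Phi(x,y)\ge0\ \ \forall y\in C\iff\langle\Gamma(x),y-x\rangle+\widetilde J^0(x;y-x)\ge0\ \ \forall y\in C.$$

*Proof.* The left side says that $x$ minimizes the convex function $\Psi_x$ on $C$. This is equivalent to $\Psi_x^0(x;y-x)\ge0$ for all $y\in C$. Apply Theorem 3.1. $\square$

**Remark 4.** Weights placed under the integral sign are covered as well. Let $a:\mathbb R^n\to\mathbb R$ be bounded and continuous, let $g:\mathbb R^n\to\mathbb R$ be Lipschitz, and put $\Psi_w(u)=\int_\Omega a(w)\,g(u)$ on $L^p$. With $p'$ the conjugate exponent,
$$\operatorname{Lip}(\Psi_w-\Psi_u)\le(\operatorname{Lip}g)\,\|a(w)-a(u)\|_{L^{p'}}.$$
The right side tends to $0$ as $w\to u$, so Theorem 3.1 applies. We do not claim that $\widetilde J$ is again an integral functional.

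**Conclusions.** On a separable space, a continuous weight can be absorbed into the superpotential and the single-valued term, after enlarging the domain of the superpotential if necessary. The equilibrium bifunction does not change. Convex superpotentials remain convex when the weight is nonnegative and the data are bounded on bounded sets. The correction can always be made norm continuous exactly when the space carrying the weight and the superpotential has separable dual.

## References

Alleche, B., Rădulescu, V. D., Sebaoui, M., 2015. The Tikhonov regularization for equilibrium problems and applications to quasi-hemivariational inequalities. Optim. Lett. 9, 483–503.

Azagra, D., Fry, R., Keener, L., 2010. Smooth extensions of functions on separable Banach spaces. Math. Ann. 347, 285–297.

Borwein, J. M., Moors, W. B., Wang, X., 2001. Generalized subdifferentials: a Baire categorical approach. Trans. Amer. Math. Soc. 353, 3875–3893.

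Bourgain, J., Brezis, H., 2003. On the equation div Y = f and application to control of phases. J. Amer. Math. Soc. 16, 393–426.

Cepedello Boiso, M., 1998. Approximation of Lipschitz functions by Δ-convex functions in Banach spaces. Israel J. Math. 106, 269–284.

Clarke, F. H., 1990. Optimization and Nonsmooth Analysis. SIAM, Philadelphia.

Costea, N., Rădulescu, V., 2012. Inequality problems of quasi-hemivariational type involving set-valued operators and a nonlinear term. J. Glob. Optim. 52, 743–756.

Daniilidis, A., Georgiev, P., Penot, J.-P., 2003. Integration of multivalued operators and cyclic submonotonicity. Trans. Amer. Math. Soc. 355, 177–195.

De Pauw, T., Moonens, L., Pfeffer, W. F., 2009. Charges in middle dimensions. J. Math. Pures Appl. 92, 86–112.

Deville, R., Godefroy, G., Zizler, V., 1993. Smoothness and Renormings in Banach Spaces. Longman, Harlow.

Fabian, M., Whitfield, J. H. M., Zizler, V., 1983. Norms with locally Lipschitzian derivatives. Israel J. Math. 44, 263–276.

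Hájek, P., Johanis, M., 2010. Smooth approximations. J. Funct. Anal. 259, 561–582.

Hartman, P., 1959. On functions representable as a difference of convex functions. Pacific J. Math. 9, 707–713.

Jiménez-Sevilla, M., Sánchez-González, L., 2011. Smooth extension of functions on a certain class of non-separable Banach spaces. J. Math. Anal. Appl. 378, 173–183. arXiv:1002.4147.

Naniewicz, Z., Panagiotopoulos, P. D., 1995. Mathematical Theory of Hemivariational Inequalities and Applications. Marcel Dekker, New York.

Rockafellar, R. T., 1966. Characterization of the subdifferentials of convex functions. Pacific J. Math. 17, 497–510.

Wangkeeree, R., Preechasilp, P., 2013. Existence theorems of the hemivariational inequality governed by a multi-valued map perturbed with a nonlinear term in Banach spaces. J. Glob. Optim. 57, 1447–1464.
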